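\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\tw{\tilde{w}}
\def\tg{\tilde{g}}
\def\nF{\nabla F}
\def\nf{\nabla f}
\def\hf{\hat{\nabla} f}

\title{A Midpoint Proof of Linear Convergence for\\
Asynchronous Semi-Stochastic Gradient Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous stochastic gradient methods are a standard tool in distributed
learning. By a theorem of Zhang, Zheng and Kwok, a variance-reduced method of
this kind converges linearly with a constant learning rate that does not depend
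on the delay. However, deriving their rate from existing tools takes three
lemmas: one on gradients at the optimum, one on the gradient estimator, and one
on delayed sequences. In this paper, we give a self-contained proof made of one
midpoint inequality, one descent step and a one-line induction. It covers the
whole parameter range, yields a slightly smaller contraction factor, and needs
no lower bound on the stage length. As is usual for this estimator, the losses
are taken to be convex. The original statement leaves this implicit, and an
example shows that it is false if convexity is simply omitted.
\end{abstract}

\section{Introduction}

When a model is trained asynchronously, the gradients that reach the server are
both noisy and out of date. Each defect has its own remedy. The \emph{stochastic
variance reduced gradient} (SVRG) method \citep{jz} suppresses the noise with the
help of an occasional full gradient. The \emph{delayed proximal gradient} (DPG)
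method \citep{faj} tolerates delays by averaging the current parameter with a
step taken from an old one. \citet{zzk} merged the two in the algorithm
\emph{distr-vr-sgd}. Their main theorem gives an explicit linear rate for the
objective value, under a condition on the learning rate that does not involve
the delay.

The published version of that paper does not include a proof. We have not seen
its earlier preprint versions, and know of no later proof of this particular
theorem. However, its constant is exactly what results from inserting the SVRG
second-moment bound into the DPG analysis. This is the simplest existing route
known to us, and we use it as the baseline. It builds an auxiliary function for
each sample, compares both gradients in the estimator with a third gradient at
the optimum, recombines the pieces by two more inequalities, and ends with a
lemma on perturbed delayed sequences.

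In this paper, we show that the detour through the gradients at the optimum is
unnecessary. Take the point read by a worker and a gradient step from the
snapshot, and move them in opposite directions. Their midpoint stays where it is,
while the SVRG estimator appears as the linear coefficient in the smoothness
bound. Optimizing the displacement therefore bounds the whole estimator at once.
After the objective is shifted by a constant, each worker step is a contraction,
and the delays take one line. The proof uses nothing beyond the inequalities that
define convexity, smoothness and strong convexity.

We begin by reviewing the algorithm and the baseline argument. We then give the
proof and compare the two, examine what happens for nonconvex losses, and close
with a short summary.

\section{Related Work}

The problem is to minimize an average of differentiable losses,
\begin{equation}\label{eq:F}
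\min_{w\in\R^d} F(w)\equiv\frac1N\sum_{i=1}^N f_i(w),
\end{equation}
under the two conditions below.

\begin{assumption}\label{as:smooth}
Every $f_i$ is convex, and
$f_i(x)\le f_i(y)+\la\nf_i(y),x-y\ra+\frac{L_i}{2}\|x-y\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as:strong}
For some $\mu>0$,
$F(x)\ge F(y)+\la\nF(y),x-y\ra+\frac{\mu}{2}\|x-y\|^2$ for all $x,y$.
\end{assumption}

\citet{zzk} display only the upper bound in Assumption~\ref{as:smooth}. They refer
to \citet{nes}, where it characterizes smoothness among convex functions.
Convexity of the losses is also assumed in the SVRG analysis of \citet{jz}, and
the upper bound alone does not suffice for the theorem
(Proposition~\ref{prop:false}).

Let $L=\max_i L_i$. The upper bound holds with constant $L$ for every $f_i$, and
so for $F$. In particular, $\mu\le L$. We write $w^*$ for the minimizer of $F$,
and $\E_i$ for the average over $i\in\{1,\dots,N\}$. Subtracting $F(w^*)$ from all
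the losses changes no gradient, so from now on
\[ F(w^*)=0,\qquad\text{and hence}\qquad F\ge0. \]

\subsection{Delayed Proximal Gradient (DPG)}

In DPG \citep{faj}, the next iterate is a convex combination of the current
iterate and a stochastic gradient step from a delayed one. Convexity turns this
into a recursion
\[ V_{t+1}\le pV_t+q\max_{(t-\tau)_+\le j\le t}V_j+c \]
for the expected error $V_t\ge 0$, with $p,q,c\ge0$ and $p+q<1$. Their Lemma~3
solves it:
\begin{equation}\label{eq:seq}
V_t\le(p+q)^{\frac{t}{1+\tau}}V_0+\frac{c}{1-p-q}.
\end{equation}
\citet{fj} develop such sequence results systematically, and \citet{wu} sharpen
the exponent for $c=0$.

\subsection{Stochastic Variance Reduced Gradient (SVRG)}

Given a snapshot $\tw$, SVRG estimates $\nF(x)$ by
\[ \hf_i(x)=\nf_i(x)-\nf_i(\tw)+\nF(\tw), \]
which satisfies $\E_i\hf_i(x)=\nF(x)$. \citet{jz} bound its second moment in two
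steps. Put $\delta_i(x)=\nf_i(x)-\nf_i(w^*)$. First, they take a gradient step on
each of the nonnegative functions $f_i(x)-f_i(w^*)-\la\nf_i(w^*),x-w^*\ra$, and
use $\nF(w^*)=0$, to get
\begin{equation}\label{eq:coco}
\E_i\|\delta_i(x)\|^2\le2LF(x).
\end{equation}
Second, they split the estimator as
\begin{equation}\label{eq:split}
\hf_i(x)=\delta_i(x)-\big(\delta_i(\tw)-\E_i\delta_i(\tw)\big),
\end{equation}
apply Young's inequality $\|a-a'\|^2\le2\|a\|^2+2\|a'\|^2$, bound a variance by a
second moment, and invoke (\ref{eq:coco}) at both $x$ and $\tw$. Recent short
expositions still proceed through these two lemmas \citep{lodhi}.

\citet{az} bounds the variance without reference to $w^*$, but his bound contains
an inner product that is cancelled by a momentum term. \citet{tan} analyze serial
SVRG with the last iterate as the snapshot, and obtain a rate for the distance to
$w^*$ rather than for the objective.

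\subsection{Distributed Variance-Reduced SGD}

Stage $s$ of \emph{distr-vr-sgd} \citep{zzk} starts from $w^0=\tw=\tw^{s-1}$. For
$t=0,\dots,m-1$, a worker that has read $w^{t-\tau_t}$ returns
$g^t=\hf_{i_t}(w^{t-\tau_t})$, and the server sets
\begin{equation}\label{eq:update}
w^{t+1}=(1-\theta)(w^t-\eta g^t)+\theta(w^{t-\tau_t}-\eta g^t).
\end{equation}
The stage outputs $\tw^s=w^m$. Here $\theta\in(0,1]$, and $\tau$ is the maximum
delay. As the machines synchronize between stages,
$0\le\tau_t\le\min\{t,\tau\}$. Apart from this, the delays are arbitrary. They may
be deterministic or random, but follow the usual convention that they do not
depend on the samples being drawn \citep[see, e.g.,][Assumption~1]{wu}. Precisely,
given the earlier stages and the delays of the current stage, the indices
$i_0,\dots,i_{m-1}$ are independent and uniform on $\{1,\dots,N\}$.

\section{Proposed Proof}

This section does not use any of the results (\ref{eq:seq})--(\ref{eq:split}).

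\subsection{Second Moment using a Midpoint}

The inequality in the following Lemma is that of \citet{jz}. Our contribution is
its proof.

\begin{lemma}\label{lem:mid}
For all $x$ and $\tw$, \ $\E_i\|\hf_i(x)\|^2\le4L\,[F(x)+F(\tw)]$.
\end{lemma}

\begin{proof}
Let $\tg=\nF(\tw)$. The midpoint $z$ of $x-u$ and $\tw+u-\tg/L$ is the same for
all $u\in\R^d$. By Assumption~\ref{as:smooth},
\begin{align*}
2f_i(z)&\le f_i(x-u)+f_i(\tw+u-\tg/L)\\
&\le f_i(x)-\la\nf_i(x),u\ra+\tfrac L2\|u\|^2
 +f_i(\tw)+\la\nf_i(\tw),u-\tg/L\ra+\tfrac L2\|u-\tg/L\|^2\\
&=f_i(x)+f_i(\tw)-\la\hf_i(x),u\ra+L\|u\|^2-\tfrac1L\la\nf_i(\tw)-\tfrac12\tg,\tg\ra.
\end{align*}
Take $u=\hf_i(x)/(2L)$ and average over $i$. As $z$ does not depend on $i$,
\[
0\le2F(z)\le F(x)+F(\tw)-\tfrac1{4L}\E_i\|\hf_i(x)\|^2-\tfrac1{2L}\|\tg\|^2.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:strong} hold, and let
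$\theta\in(0,1]$, $\eta\in(0,\frac{\mu\theta}{2L^2})$ and $m\ge1$. Define
\[
\rho=1-2\eta\Big(\mu-\frac{\eta L^2}{\theta}\Big),\qquad
b=\frac{\eta L^2}{\theta\mu-\eta L^2},\qquad
\bar\gamma=(1-b)\rho^{\frac m{1+\tau}}+b.
\]
Then $\bar\gamma<1$, and after any number $S$ of stages,
\[ \E[F(\tw^S)-F(w^*)]\le\bar\gamma^S\,[F(\tw^0)-F(w^*)]. \]
\end{theorem}

The theorem of \citet{zzk} is this bound with $\bar\gamma$ replaced by
$\gamma=\rho^{m/(1+\tau)}+b$, for those $m$ that make $\gamma<1$. It follows at
once, since $\bar\gamma<\gamma$.

\begin{proof}
Put $h=\eta/\theta$ and $r=1-2h\mu+2h^2L^2$, so that
\[ \rho=1-\theta+\theta r\qquad\text{and}\qquad(1-r)b=2h^2L^2. \]
From $2hL^2<\mu\le L$, the numbers $r$, $\rho$ and $b$ lie in $(0,1)$, and hence so
does $\bar\gamma$. Fix a stage, and condition on its delays and on the earlier
stages. Let
\[ G(w)=F(w)-bF(\tw). \]
This function is convex, and $G(\tw)=(1-b)F(\tw)\ge0$.

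\emph{Descent.} Assumption~\ref{as:strong} gives
$0\ge F(x)+\la\nF(x),w^*-x\ra+\frac\mu2\|w^*-x\|^2\ge F(x)-\frac1{2\mu}\|\nF(x)\|^2$.
Together with the smoothness of $F$ and Lemma~\ref{lem:mid}, this yields
\begin{equation}\label{eq:step}
\E_iF\big(x-h\hf_i(x)\big)
\le F(x)-h\|\nF(x)\|^2+\tfrac{Lh^2}2\E_i\|\hf_i(x)\|^2
\le rF(x)+(1-r)bF(\tw).
\end{equation}
In other words, $\E_iG(x-h\hf_i(x))\le rG(x)$ for every $x$.

\emph{Induction.} We claim that $\E G(w^t)\le\rho^{t/(1+\tau)}G(\tw)$, which holds
for $t=0$. Suppose that it holds up to $t$. Update (\ref{eq:update}) reads
$w^{t+1}=(1-\theta)w^t+\theta(w^{t-\tau_t}-hg^t)$, where $i_t$ is independent of
$w^{t-\tau_t}$. Both $t$ and $t-\tau_t$ are at least $t-\tau$, so
\[
\E G(w^{t+1})\le(1-\theta)\E G(w^t)+\theta r\,\E G(w^{t-\tau_t})
\le\rho\cdot\rho^{\frac{t-\tau}{1+\tau}}G(\tw)=\rho^{\frac{t+1}{1+\tau}}G(\tw).
\]
At $t=m$, the claim says that $\E F(w^m)\le\bar\gamma F(\tw)$. Taking total
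expectations and iterating over the stages gives the result.
\end{proof}

Since $\frac\mu2\|w-w^*\|^2\le F(w)-F(w^*)$, the corollary of \citet{zzk} on the
iterates also holds with the smaller factor.

\begin{corollary}\label{cor:dist}
$\E\|\tw^S-w^*\|^2\le\frac2\mu\,\bar\gamma^S\,[F(\tw^0)-F(w^*)]$.
\end{corollary}

\subsection{Mini-Batch}

The original theorem is for batches of size one. Suppose instead that $g^t$
averages $\hf_i$ over a batch, drawn independently of the past and of the delays,
in which each index has a uniform marginal distribution. This average is still
unbiased, and by convexity of $\|\cdot\|^2$ it still obeys the bound of
Lemma~\ref{lem:mid}. Thus, Theorem~\ref{thm:main} holds for every batch size.

\subsection{Discussion}

The baseline reaches (\ref{eq:step}) through (\ref{eq:coco}) and (\ref{eq:split}).
It then applies (\ref{eq:seq}) with $p=1-\theta$, $q=\theta r$ and
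$c=2\theta h^2L^2F(\tw)$, which gives exactly $\gamma$. Table~\ref{tab:cmp} lists
what each route must prove when nothing is cited. The descent step is common to
both, and the main saving is in the second moment.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}\hline
 & baseline & proposed\\\hline
second moment & auxiliary functions at $w^*$, giving (\ref{eq:coco}); & one midpoint inequality\\
 & splitting (\ref{eq:split}); Young's inequality; & \\
 & variance $\le$ second moment; (\ref{eq:coco}) twice & \\\hline
descent & inequality (\ref{eq:step}) & inequality (\ref{eq:step})\\\hline
delays & perturbed sequence lemma (\ref{eq:seq}) & one-line induction on $G$\\\hline
contraction & $\gamma<1$ for large $m$ & $\bar\gamma<\min\{\gamma,1\}$ for all $m\ge1$\\\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:cmp}
\end{table}

Several ideas above are inherited. The lower bound on $\|\nF\|^2$ and its use in a
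descent step go back to \citet{pol}. Applying convexity to the averaged update is
due to \citet{faj}. Our induction is the homogeneous core of their sequence lemma,
the passage from $F$ to $G$ having removed the additive term. The closest relative
of our proof of Lemma~\ref{lem:mid} is the inequality
\[ \tfrac1{4L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)+f(y)-2f\big(\tfrac{x+y}2\big) \]
for a convex $L$-smooth $f$ \citep[Theorem~2.1.5]{nes}, which is what our
computation gives when $\tg$ is replaced by $0$. The offset $-\tg/L$ turns the
gradient difference into the full SVRG estimator, while keeping one midpoint for
all samples. We have not seen this argument elsewhere.

\section{Nonconvex Losses}

This section concerns the reading of Assumption~\ref{as:smooth}. It is not needed
for the proof above.

\subsection{Effect of Dropping Convexity}

\begin{proposition}\label{prop:false}
If only the upper bound is kept in Assumption~\ref{as:smooth}, then
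$\E F(\tw^1)\le\gamma F(\tw^0)$ can fail, even though
$\eta\in(0,\frac{\mu\theta}{2L^2})$ and $\gamma<1$.
\end{proposition}

\begin{proof}
On $\R$, let $f_i(w)=c_iw^2/2$, where $c_1=2-N$ and $c_2=\dots=c_N=2$. The $c_i$
have mean $1$ and variance $N-1$. Hence $F(w)=w^2/2$ and $\mu=1$, and the upper
bound holds with all $L_i=2$. Take $\theta=1$, $\eta=1/16$, any $\tau$, and all
$\tau_t=0$. Then $\gamma=(29/32)^{m/(1+\tau)}+1/3$ does not depend on $N$. Fix
$m\ge2$ with $\gamma<1$. Starting from $\tw^0=1$, the update is
$w^{t+1}=(1-\eta)w^t-\eta(c_{i_t}-1)(w^t-1)$. Thus $w^1=1-\eta$, and
\[ \E(w^{t+1})^2=(1-\eta)^2\,\E(w^t)^2+\eta^2(N-1)\,\E(w^t-1)^2. \]
It follows that $\E F(w^m)/F(\tw^0)=\E(w^m)^2\ge(1-\eta)^{2(m-2)}\eta^4(N-1)$,
which exceeds $1$ for large $N$.
\end{proof}

\subsection{Losses with Lipschitz Gradients}

One could instead strengthen the upper bound to a Lipschitz condition on each
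$\nf_i$. Our induction then gives the same factor for the squared distance. Here,
we use the classical splitting (\ref{eq:split}), in the manner of \citet{tan}.

\begin{proposition}\label{prop:lip}
In Theorem~\ref{thm:main}, replace Assumption~\ref{as:smooth} by the condition that
every $\nf_i$ is $L$-Lipschitz. Then
$\E\|\tw^S-w^*\|^2\le\bar\gamma^S\|\tw^0-w^*\|^2$.
\end{proposition}

\begin{proof}
Let $D(x)=\|x-w^*\|^2$. By (\ref{eq:split}),
\[
\E_i\|\hf_i(x)\|^2\le2\E_i\|\delta_i(x)\|^2+2\E_i\|\delta_i(\tw)\|^2\le2L^2[D(x)+D(\tw)].
\]
Adding Assumption~\ref{as:strong} at $(x,w^*)$ and at $(w^*,x)$ gives
$\la\nF(x),x-w^*\ra\ge\mu D(x)$. Expanding the square, we obtain
$\E_iD(x-h\hf_i(x))\le rD(x)+(1-r)bD(\tw)$. This is (\ref{eq:step}) with $D$ in
place of $F$. The rest of that proof used only that $F$ is convex and nonnegative,
so it applies to $D$.
\end{proof}

As $\frac\mu2D\le F\le\frac L2D$, Corollary~\ref{cor:dist} holds unchanged for such
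losses, and $\E F(\tw^S)\le\frac L\mu\bar\gamma^SF(\tw^0)$. The latter is at most
$\gamma^SF(\tw^0)$ once $S\ge\log(L/\mu)/\log(\gamma/\bar\gamma)$. For nonconvex
losses and smaller $S$, we do not claim the objective bound without the factor
$L/\mu$.

\section{Conclusion}

Existing tools reach the linear rate of \emph{distr-vr-sgd} through two lemmas on
the SVRG estimator and one on delayed sequences. In this paper, we replaced the
first two by a single comparison at a midpoint, and the third by a one-line
induction on a shifted objective. For smooth convex losses with a strongly convex
average, this proves the theorem of Zhang, Zheng and Kwok over its whole parameter
range. It also shows that every stage contracts the expected error, whatever its
length and batch size.

\end{document}
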